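# Mutual Enrichment in Ranked Lists and a Sharp Limit on Improving mmHG by Monotone Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mmHG score of two ranked lists of $N$ elements is the smallest hypergeometric tail over all pairs of cutoffs. Leibovich and Yakhini gave upper bounds for its p-value. We determine how much smaller a p-value can become when the score is replaced by any test that is valid for independent uniform rankings and monotone in the overlaps of the lists. If the score is at least $e^{-L}$, every such p-value is at least $e^{-(1+o(1))\Phi}$, where
$$\Phi=\tfrac18L\log^2(N/L)+2k\log N$$
and $k\le N/2$ is the largest integer with $\binom Nk\le e^L$. The error vanishes as $L\to\infty$, uniformly down to the smallest possible score. Throughout this range, one explicit polynomial-time test attains the bound on suitable permutations. In particular, such tests can improve a small score $s$ to $s^{(1/8+o(1))\log^2N}$ at best, and the constant $1/8$ is optimal.

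## 1 Introduction

Many experiments in molecular biology end with two rankings of the same elements. Sequences may be ranked by measured binding and by a motif score, or genes by expression and by predicted miRNA targeting. The mmHG statistic, introduced by Steinfeld et al. [1] and modified by Leibovich and Yakhini [2], tests whether such rankings agree. It cuts both lists in all possible ways and keeps the most surprising overlap. The rank–rank hypergeometric overlap method [3] scans the same tables.

Leibovich and Yakhini showed that careful counting of permutations turns an mmHG score into a smaller reported p-value. The room for this kind of improvement is limited, since the exact p-value of an observed score $s$ lies between $s$ and $N^2s$. A larger loss may lie in the score itself, which retains one pair of cutoffs and discards the evidence at all the others. We ask how much significance a different test could recover.

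Some restriction is needed, because an arbitrary test can assign the p-value $1/N!$ to any permutation it likes. We require only that increasing the overlaps never makes the result less significant. This is the classical concordance order on rankings [4], which is the Bruhat order reversed. The question is then how small the Bruhat interval of a permutation with a given mmHG score can be. Christo and Michelen [5] recently determined the logarithm of the average density of these intervals up to constant factors.

In this work we solve the extremal problem to first order on the logarithmic scale, for all sufficiently small scores. Theorem 1 is a lower bound for every valid monotone p-value at every permutation. Theorem 2 gives a single test, and permutations on which it meets that bound. We also show that the gain occurs for lists sampled from a fixed distribution with bounded density.

## 2 Background and Definitions

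### 2.1 Overlaps of Two Ranked Lists – the mmHG Score

We represent the two lists by their relative permutation $\pi\in S_N$. Throughout, $\sigma$ is uniform on $S_N$ and logarithms are natural unless marked. A *cutoff* is a pair $(m,n)$ with $1\le m,n<N$. Put
$$b_\pi(m,n)=\#\{i\le m:\pi(i)\le n\},\qquad H(m,n,b)=P(b_\sigma(m,n)\ge b).$$
Thus $H$ is the hypergeometric tail, and the mmHG score of [2] is
$$s(\pi)=\min_{m,n}H(m,n,b_\pi(m,n)).$$
Each of these tails is a positive integer multiple of $1/\binom Nm$. Hence $s(\pi)\ge e^{-L_{\max}}$, where $L_{\max}=\log\binom N{\lfloor N/2\rfloor}$.

The mean, variance and standardized overlap at a cutoff are
$$\mu=\frac{mn}N,\qquad v=\frac{m(N-m)n(N-n)}{N^2(N-1)},\qquad Z_\pi(m,n)=\frac{b_\pi(m,n)-\mu}{\sqrt v}.$$
We write $Z$ for $Z_\sigma$. As in the analysis of maximally selected statistics [6], we use the coordinates $u_m=\log(m/(N-m))$. Direct calculation gives
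$$\operatorname{Cov}(Z(m,n),Z(m',n'))=e^{-|u_m-u_{m'}|/2}\,e^{-|u_n-u_{n'}|/2},\tag{1}$$
$$\tfrac1{16}Ne^{-|u_m|-|u_n|}\le v\le2Ne^{-|u_m|-|u_n|}.\tag{2}$$

There are two symmetries. Exchanging the lists sends $(m,n)$ to $(n,m)$. Reversing both lists sends $(m,n)$ to $(N-m,N-n)$ and adds $N-m-n$ to the overlap. Both preserve $v$, the standardized overlap and its tail probability.

### 2.2 Monotone p-values

Write $\tau\succeq\pi$ if $b_\tau\ge b_\pi$ at every cutoff. A function $p:S_N\to(0,1]$ is a *valid p-value* if $P(p(\sigma)\le\alpha)\le\alpha$ for all $\alpha\ge0$. It is *monotone* if $\tau\succeq\pi$ implies $p(\tau)\le p(\pi)$. Examples are the exact p-values of both variants of mmHG and of the one-sided Spearman and Kendall tests. Every valid monotone p-value satisfies
$$p(\pi)\ge P(p(\sigma)\le p(\pi))\ge\beta(\pi),\qquad\text{where }\beta(\pi)=P(\sigma\succeq\pi).\tag{3}$$
Here $N!\,\beta(\pi)$ is the size of the Bruhat interval between the identity and $\pi$.

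An event is *increasing* if it is closed upwards under $\succeq$. Johnson, Leader and Long [7, Theorem 1] proved that increasing events satisfy $P(E\cap E')\ge P(E)P(E')$. We call $-\log P(E)$ the *cost* of $E$. An intersection of increasing events therefore costs at most the sum of their costs.

### 2.3 Estimates for a Random Permutation

The first estimate is a two-sided form of a standard argument from Stein's method [8], [9].

**Lemma 1.** *Let the matrix $a$ have zero row and column sums and entries bounded by $c$ in absolute value. Let $W=\sum_ia(i,\sigma(i))$ have variance $S$. For all real $\theta$,*
$$\tfrac12\theta^2Se^{-12c|\theta|}\le\log Ee^{\theta W}\le\tfrac12\theta^2Se^{12c|\theta|}.$$

*Proof.* We may assume $\theta>0$. Exchange the values of $\sigma$ at two random distinct positions $I,J$. Call the new sum $W'$ and put $\Delta=W-W'$. Then $|\Delta|\le4c$ and $E[\Delta\mid\sigma]=\lambda W$, with $\lambda=2/(N-1)$. By exchangeability,
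$$E[\Delta(f(W)-f(W'))]=2\lambda E[Wf(W)].$$
Taking $f(x)=x$ gives $E\Delta^2=2\lambda S$. For $f(x)=e^{\theta x}$, the left side is within a factor $e^{4c\theta}$ of $\theta E[\Delta^2e^{\theta W}]$.

The variable $\Delta$ is determined by $(I,J,\sigma(I),\sigma(J))$. At most two transpositions turn a uniform permutation into one that is uniform subject to two prescribed values, and they change $W$ by at most $8c$. So conditioning on these four variables changes $Ee^{\theta W}$ by a factor of at most $e^{8c\theta}$ in either direction. Hence the derivative of $\log Ee^{\theta W}$ is within a factor $e^{12c\theta}$ of $\theta S$. Integration completes the proof. ∎

The lemma applies to $Z(m,n)$ with $c=v^{-1/2}$, by taking
$$a(i,j)=v^{-1/2}(1_{i\le m}-m/N)(1_{j\le n}-n/N).$$
It therefore also applies to linear combinations of standardized overlaps.

We combine it with the following case of the Gärtner–Ellis theorem [10, Theorem 2.3.6]. Suppose that $z\to\infty$ and that random vectors $Y$ of fixed dimension satisfy $z^{-2}\log Ee^{z\langle\lambda,Y\rangle}\to\frac12\lambda^T\Sigma\lambda$ for all $\lambda$, with $\Sigma$ positive definite. Then $Y/z$ obeys the large deviation principle with speed $z^2$ and rate $\frac12y^T\Sigma^{-1}y$.

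**Lemma 2.** *Let $b$ be an integer with $0\le b\le\min(m,n)$. Powers with exponent $b=0$ are read as $1$.*

*(a) $H(m,n,b)\le\binom mb\binom nb/\binom Nb\le(e\mu/b)^b$.*

*(b) If $m,n\le N/4$, then $P(b_\sigma(m,n)=b)\ge(\mu/(eb))^be^{-2\mu}$.*

*(c) If $L\to\infty$, $v/L\to\infty$ and $x>0$ is fixed, then $P(Z(m,n)\ge x\sqrt{2L})=e^{-(x^2+o(1))L}$.*

*(d) If $b\le\mu$, then $H(m,n,b)\ge c_0$, for an absolute constant $c_0>0$.*

*Proof.* Part (a) is the union bound over sets of $b$ positions. For (b), write
$$P(b_\sigma(m,n)=b)=\frac{\binom mb\binom nb}{\binom Nb}\prod_{i=0}^{m-b-1}\Big(1-\frac{n-b}{N-b-i}\Big).$$
The fraction is at least $(\mu/(eb))^b$. Each factor of the product is at least $1-4n/(3N)\ge e^{-2n/N}$.

Part (c) follows from Lemma 1 and the Gärtner–Ellis theorem.

For (d), if $v\le1/2$, Chebyshev's inequality gives $P(b_\sigma(m,n)\le b-1)\le1/2$. Otherwise Lemma 1 with $\theta=\pm1$ gives $EZ^4\le C$, an absolute constant. Hölder's inequality gives $E|Z|\ge C^{-1/2}$, and then $P(Z>0)\ge(EZ_+)^2\ge1/(4C)$. ∎

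## 3 Bounds and Results

### 3.1 Limiting All Monotone p-values – a Lower Bound

For $1\le L\le L_{\max}$, let $k$ be the largest integer in $[0,N/2]$ with $\binom Nk\le e^L$, and put
$$\Lambda=\log(N/L),\qquad\Phi=\tfrac18L\Lambda^2+2k\log N.$$

**Theorem 1.** *For every $\varepsilon>0$ there is $L_0$ such that the following holds for all $N$ and all $L\in[L_0,L_{\max}]$. If $s(\pi)\ge e^{-L}$, then every valid monotone p-value satisfies*
$$p(\pi)\ge\beta(\pi)\ge e^{-(1+\varepsilon)\Phi}.$$

It suffices to prove this, and later Theorem 2, along sequences $(N,L)$ with $L\to\infty$. Since $L\le N\log2$, the quantity $\Lambda$ is bounded away from zero, and $\log N=\Lambda+\log L=o(\Phi)$. Passing to a subsequence leaves two regimes.

- **The sublinear regime, $\Lambda\to\infty$.** The inequalities $(N/x)^x\le\binom Nx\le(eN/x)^x$ give $k=(1+o(1))L/\Lambda+O(1)$. Hence
$$\Phi\sim\tfrac18L\Lambda^2+2(L/\Lambda)\log N.\tag{4}$$
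- **The linear regime, $L/N\to\operatorname{Ent}(\kappa)$ with $0<\kappa\le1/2$.** Here $\operatorname{Ent}(x)=-x\log x-(1-x)\log(1-x)$. Then $k/N\to\kappa$ and $\Phi\sim2\kappa N\log N$.

Let $t(m,n)$ be the largest integer $b$ with $H(m,n,b)\ge e^{-L}$. Note that $t(m,n)\le\min(m,n)$. An increasing event *covers* a cutoff if it implies $b_\sigma(m,n)\ge t(m,n)$.

If $s(\pi)\ge e^{-L}$, then $b_\pi\le t$ everywhere. By (3), it is therefore enough to cover all cutoffs by events of total cost at most $(1+\varepsilon)\Phi$. Cutoffs with large variance will account for the first term of $\Phi$, and cutoffs near the ends of the lists for the second.

### 3.2 Cutoffs with Large Variance

An *$R$-box* is the set of cutoffs for which $(u_m,u_n)$ lies in a given axis-parallel square of side $R$.

**Lemma 3.** *For all $R,\eta>0$ there is $K\ge1$ with the following property. If $L\ge K$, every $R$-box containing a cutoff with $v\ge KL$ can be covered at cost at most $(1+\eta)(1+R/4)^2L$.*

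*Proof.* Otherwise there is a sequence of counterexamples with $K\to\infty$. Along it $L\to\infty$. By (2), $v/L\to\infty$ uniformly on the box, and the gaps between consecutive coordinates $u_m$ along both sides of the square tend to zero.

Put $z=\sqrt{2L}$. Fix $\gamma>0$ with $(1+2\gamma)^2<1+\eta$. Then fix an integer $r$ so large that $\delta=R/r$ satisfies
$$\delta\le\tfrac14,\qquad e^{-\delta}(1+\gamma)>1+\tfrac\gamma2,\qquad\frac{\gamma^2}{8\delta}>(1+\eta)(1+R/4)^2.\tag{5}$$
By Lemma 2(c), eventually the event that $Z\ge(1+\gamma/2)z$ throughout the box covers it. We bound the probability of this event from below.

*The grid.* Take an $(r+1)\times(r+1)$ grid of cutoffs that includes the corners of the box and has spacing $\delta+o(1)$ in the $u$-coordinates. By (1), the covariance of $Z$ on the grid tends to $\Sigma\otimes\Sigma$, where $\Sigma_{ij}=e^{-\delta|i-j|/2}$. For this matrix,
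$$y^T\Sigma^{-1}y=y_0^2+\sum_{i=1}^r\frac{(y_i-e^{-\delta/2}y_{i-1})^2}{1-e^{-\delta}}.$$
In particular $\mathbf1^T\Sigma^{-1}\mathbf1=1+r\tanh(\delta/4)\le1+R/4$. Since $z/\sqrt v\to0$, Lemma 1 and the Gärtner–Ellis theorem give
$$P\big(Z>(1+2\gamma)z\text{ on the grid}\big)\ge\exp\big(-((1+2\gamma)^2(1+R/4)^2+o(1))L\big).\tag{6}$$

*Between grid points.* On a grid cell $[m',m'']\times[n',n'']$ define
$$X(m,n)=e^{(u_m-u_{m'}+u_n-u_{n'})/2}Z(m,n).$$
This is a constant multiple of $(b_\sigma(m,n)-\mu)/((N-m)(N-n))$. We have
$$\frac{b_\sigma(m,n)-\mu}{N-m}=\frac nN-\frac{n-b_\sigma(m,n)}{N-m},$$
and the last fraction is the proportion of unused values that are at most $n$. So for every $n$, $X(m,n)$ is a martingale in $m$ as $\sigma(1),\sigma(2),\dots$ are revealed. Likewise, for every $m$ it is a martingale in $n$ as $\sigma^{-1}$ is revealed.

Put $U(m)=X(m',n')-X(m,n')$ and $U'(m,n)=X(m,n')-X(m,n)$. The variances of $U(m'')$ and $U'(m'',n'')$ tend to $e^\delta-1$ and $e^{2\delta}-e^\delta$, both less than $3\delta/2$. With $\theta=\gamma z/(4\delta)$, Lemma 1 eventually bounds both moment generating functions at $\theta$ by $e^{\theta^2\delta}$.

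The process $\max_ne^{\theta U'(m,n)}$ is a submartingale in $m$. Following Cairoli's device, apply Doob's maximal inequality in $m$, and then Doob's $L^2$ inequality to $e^{\theta U'(m'',n)/2}$ in $n$:
$$P(\max U'\ge\gamma z/2)\le e^{-\theta\gamma z/2}E\max_ne^{\theta U'(m'',n)}\le4e^{-\theta\gamma z/2+\theta^2\delta}=4e^{-\gamma^2L/(8\delta)}.$$
The same bound holds for $U$ without the factor $4$.

Thus, outside an event of probability at most $5r^2e^{-\gamma^2L/(8\delta)}$, we have $X\ge Z(m',n')-\gamma z$ on every cell. By (5), this exceptional probability is negligible compared with (6). On the rest of the grid event,
$$Z\ge e^{-\delta-o(1)}(1+\gamma)z\ge(1+\gamma/2)z$$
throughout the box. The cost is eventually below the stated bound, a contradiction. ∎

### 3.3 The Remaining Cutoffs

In the next two lemmas we are in the sublinear regime, $K\ge1$ and $\eta>0$ are fixed, and $M=\lceil32KL\rceil$. Implied constants may depend on $K$ and $\eta$.

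Boxes of fixed size would be too costly where the variance is small. We use fewer and larger regions as the mean decreases.

**Lemma 4.** *The cutoffs with $v<KL$ and $M<m,n<N-M$ can be covered at total cost $O(L\Lambda)$.*

*Proof.* Put $\bar m=\min(m,N-m)$ and $\bar n=\min(n,N-n)$. Since $v\ge\bar m\bar n/(4N)$, we have $\bar m\bar n<MN/8$, and hence $\bar m,\bar n<N/8$. By symmetry there are two cases.

*Case 1: $(m,n)=(\bar m,N-\bar n)$.* Choose $m_0=2^jM\in[m,2m)$ and put $n_0=\lfloor MN/(4m_0)\rfloor$. Then $n_0\ge\bar n$ and $m_0,n_0\le N/4$. Consider the increasing event that no $i\le m_0$ has $\sigma(i)>N-n_0$. It implies $b_\sigma(m,n)=m$, so it covers the cutoff. By Lemma 2(b) with $b=0$, it costs at most $2m_0n_0/N\le M/2$. Only $O(\Lambda)$ values of $j$ occur.

*Case 2: $(m,n)=(\bar m,\bar n)$.* Put $d=\log_2(M/\mu)>3$. For $b\ge2M/d$,
$$b\log\frac b{e\mu}\ge\frac{2M}d\log\frac{2^{d+1}}{ed}\ge\frac{2M}5>L.$$
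Lemma 2(a) therefore gives $t(m,n)<2M/d$.

Let $q\ge2$ be the power of two with $q\le d<2q$. Round $m$ and $n$ down to numbers $m_0=M2^{qi}$ and $n_0=M2^{qj}$, with integers $i,j\ge0$. The mean $\mu_0=m_0n_0/N$ satisfies
$$M2^{-4q}<\mu_0\le M2^{-q}.\tag{7}$$
The event $b_\sigma(m_0,n_0)\ge\lfloor2M/q\rfloor$ covers $(m,n)$. Since $\lfloor2M/q\rfloor\le M\le m_0,n_0$, Lemma 2(b) bounds its cost by
$$(2M/q)\log(e2^{4q})+2\mu_0\le8M.$$

For a given $q$, (7) allows at most three values of $i+j$, each with $i+j+1\le q^{-1}\log_2(N/M)$. Summing over $q=2,4,8,\dots$ gives at most $3\log_2(N/M)=O(\Lambda)$ events. ∎

We say that $\sigma$ *splits at $x$* if $b_\sigma(x,x)=x$. This event is increasing and costs $\log\binom Nx$. It covers every cutoff with $m\le x\le n$. Splitting at all $x\le h$ means fixing the first $h$ points, which costs at most $h\log N$.

**Lemma 5.** *Let $h=\lceil(1+\eta)L/\Lambda\rceil$. The cutoffs with $\min(m,n)\le M$ can be covered at total cost at most $h\log N+O(L\Lambda)$.*

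*Proof.* Require splits at all $x\le h$, and at $2h,4h,\dots$ up to the first such number that is at least $M$. The latter numbers sum to at most $4M$. Each split at one of them costs at most $x\log(eN/x)=O(x\Lambda)$, so the total cost is as claimed.

By symmetry let $m\le n$, with $m\le M$. If no required split lies in $[m,n]$, then $x<m\le n<2x$ for a required split $x\in[h,M)$. In that case $b_\sigma(m,n)\ge x$, while Lemma 2(a) eventually gives
$$H(m,n,x)\le\binom{2x}x^2\Big/\binom Nx\le(16x/N)^x\le(16M/N)^h<e^{-L}.$$
Hence $t(m,n)<x$, and the cutoff is covered. ∎

*Proof of Theorem 1.* Consider first the sublinear regime. Fix $R$ and $\eta$, and take $K$ from Lemma 3. By (2), cutoffs with $v\ge KL$ lie in the region $|u_m|+|u_n|\le\Lambda+\log2$. This region meets $(2+o(1))\Lambda^2/R^2$ squares of a tiling with side $R$.

Apply Lemma 3 to those squares that contain a cutoff with $v\ge KL$. Cover the other cutoffs by Lemma 4, Lemma 5 and the reversal of Lemma 5. The total cost is at most
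$$(1+\eta+o(1))(1+4/R)^2\,\frac{L\Lambda^2}8+2(1+\eta)\frac L\Lambda\log N+O(L\Lambda+\log N).$$
By (4), this is eventually below $(1+\varepsilon)\Phi$ if $R$ is large and $\eta$ is small.

In the linear regime with $\kappa=1/2$, the bound $\beta(\pi)\ge1/N!$ suffices. Otherwise choose $\kappa'\in(\kappa,1/2)$ and $\gamma\in(0,1/2)$ such that
$$\kappa'<(1+\varepsilon)\kappa,\qquad\operatorname{Ent}(\kappa')-2\operatorname{Ent}(\gamma)>\operatorname{Ent}(\kappa).$$
Put $h=\lceil\kappa'N\rceil$. Require splits at all $x\le h$, at all $x\ge N-h$, and at $O(1/\gamma)$ points in between, with gaps at most $\gamma N$. This costs at most $2h\log N+O(N)$, which is eventually below $(1+\varepsilon)\Phi$.

If $m\le n$ and no required split lies in $[m,n]$, then $x<m\le n<x+\gamma N$ for a required split $x\in[h,N-h]$. By Lemma 2(a),
$$H(m,n,x)\le\exp\big(N(2\operatorname{Ent}(\gamma)-\operatorname{Ent}(\kappa')+o(1))\big)<e^{-L}.$$
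So $t(m,n)<x\le b_\sigma(m,n)$, and again every cutoff is covered. ∎

**Corollary 1.** *There is an absolute constant $C$ such that, for all $N\ge2$, all $\pi$ and all valid monotone $p$,*
$$p(\pi)\ge(s(\pi)/2)^{C\log^2N}.$$
*For every $\varepsilon>0$ there is also $s_0>0$ such that $p(\pi)\ge s(\pi)^{(1/8+\varepsilon)\log^2N}$ whenever $s(\pi)\le s_0$.*

*Proof.* Since $2^k\le\binom Nk\le e^L$, we have $\Phi\le L(\frac18\log^2N+3\log N)$. Apply Theorem 1 with $L=\max(L_0,-\log s(\pi))$. The finitely many $N$ with $L_{\max}<L_0$ are absorbed into $C$. For the second claim, note that a small score forces $N$ to be large. ∎

### 3.4 Comparison to Earlier Bounds

The bounds of [1] and [2] estimate the null tail of a fixed statistic. Theorem 1 applies to all monotone statistics at once, however accurately they are calibrated.

The closest result we know is that of Christo and Michelen [5]. Improving on [11] and [12], they proved $E\beta(\sigma)=\exp(-\Theta(\log^2N))$. Their lower bound also applies the inequality of [7] to boxes of geometrically growing size, and also prescribes entries at the ends of the permutations. Their theorem concerns an average and has unspecified constants. Theorem 1 bounds each individual $\beta(\pi)$, including for the atypical permutations at which a test rejects, and its constants are sharp. It does not determine the constant in their theorem.

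The factor $1+R/4$ in Lemma 3 is the capacity of an interval for the Ornstein–Uhlenbeck process. Such capacities are known to govern high minima of Gaussian processes [13].

### 3.5 Assessment of Tightness

**Theorem 2.** *There is an explicit valid monotone p-value $p^*\le2N^2s$, computable with polynomially many arithmetic operations, square roots and exponentials, with the following property. For every $\varepsilon>0$ there is $L_0$ such that, for all $N$ and all $L\in[L_0,L_{\max}]$, some $\pi\in S_N$ satisfies*
$$s(\pi)\ge e^{-L}\qquad\text{and}\qquad\beta(\pi)\le p^*(\pi)\le e^{-(1-\varepsilon)\Phi}.$$

The test depends on neither $L$ nor $\varepsilon$. We first describe it and then construct the permutations.

**The test.** Put $\omega_m=N/(m(N-m))$. For a positive integer $V$, define the following sums over cutoffs:
$$W_V(\pi)=\sum_{v\ge V}\omega_m\omega_nZ_\pi(m,n),\qquad\Omega_V=\sum_{v\ge V}\omega_m\omega_n.$$
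Let $S_V$ be the variance of $W_V(\sigma)$, which is computed from (1). Set
$$p_V(\pi)=\min_{\theta\in\{0,\dots,N\}}\exp\Big(-\theta W_V(\pi)+\tfrac12\theta^2S_Ve^{12\theta\Omega_V/\sqrt V}\Big).$$
By Lemma 1 and Markov's inequality, $p_V(\pi)\ge P(W_V(\sigma)\ge W_V(\pi))$, so $p_V$ is valid. It is monotone because the weights are positive.

Now let $0\le h\le N/2$. If $\pi$ fixes its first $h$ and last $h$ points and induces $\pi'\in S_{N-2h}$ in between, put
$$p_{h,V}(\pi)=\frac{(N-2h)!}{N!}\,p_V(\pi').$$
Here $p_V(\pi')$ is computed for size $N-2h$, and equals $1$ if the sums are empty. For all other $\pi$, put $p_{h,V}(\pi)=1$. Fixing the ends is an increasing event of probability $(N-2h)!/N!$, and conditionally on it the middle is uniform. Hence $p_{h,V}$ is valid and monotone.

Finally, let
$$p^*=\min\Big\{1,\ 2N^2s,\ 2N^2\min_{h\le N/2,\ V\le N}p_{h,V}\Big\}.$$
This is a Bonferroni combination of at most $2N^2$ valid monotone p-values, so it is valid and monotone.

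**Lemma 6.** *In the sublinear regime let $V=\lceil L\Lambda^6\rceil$. If $Z_\pi\ge(1-o(1))\sqrt{2L}$ uniformly over the cutoffs with $v\ge V$, then $p_V(\pi)\le\exp(-(1/8-o(1))L\Lambda^2)$.*

*Proof.* We have $\log(N/V)\sim\Lambda$. Every cutoff in the sums has $m,N-m\ge v\ge V\to\infty$. So $\omega_m\sim u_{m+1}-u_m\to0$ uniformly, and likewise for $n$. Comparing sums with integrals, (2) and (1) give
$$\Omega_V=(2+o(1))\Lambda^2,\qquad S_V\le(1+o(1))\,\Omega_V\Big(\int_{\mathbb R}e^{-|u|/2}du\Big)^2=(16+o(1))\Omega_V.$$
Put $z=\sqrt{2L}$ and $\theta=\lfloor z/16\rfloor$. Then $\theta\Omega_V/\sqrt V=O(1/\Lambda)$ and $W_V(\pi)\ge(1-o(1))z\Omega_V$. Consequently
$$-\log p_V(\pi)\ge\Big(\frac1{16}-\frac1{32}-o(1)\Big)z^2\Omega_V=\Big(\frac18-o(1)\Big)L\Lambda^2.\qquad∎$$

**The permutations.** We want almost equal significance at all the cutoffs used in Lemma 6, and no greater significance elsewhere. We begin with a continuous model.

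Let $g(x)=\sqrt{x(1-x)}$ and $w=g(x)g(y)$. For parameters $0<\rho\le w_0$, define
$$G(x,y)=xy+\rho F(w),\qquad F(w)=\begin{cases}w-w_0-w_0\log(w/w_0),&w\ge w_0,\\0,&w<w_0.\end{cases}\tag{8}$$
The function $F$ is continuously differentiable and satisfies $0\le F(w)\le w$. Also $F(w)/w\to1$ as $w/w_0\to\infty$.

The mixed derivative of $G$ is
$$1+\rho\,g'(x)g'(y)\,1_{w\ge w_0}.$$
It lies in $[3/4,5/4]$, because $|g'(x)g'(y)|\le1/(4w)$. Since $G=xy$ near the boundary of the unit square, $G$ is a distribution function with uniform margins. It satisfies $xy\le G\le2xy$, and its distribution is invariant under $(x,y)\mapsto(1-x,1-y)$.

We round $G$ downwards, since one extra element of overlap can be highly significant when the mean is tiny.

**Lemma 7.** *For every $N\ge2$ there is $\pi\in S_N$ such that, at all cutoffs,*
$$0\le NG(m/N,n/N)-b_\pi(m,n)=O(\log^3N),$$
*with an absolute implied constant.*

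*Proof.* Aistleitner, Bilyk and Nikolov [14, Theorem 1] proved the following. For every Borel probability measure on $[0,1]^2$ there are $N$ points whose count in each rectangle anchored at the origin differs from $N$ times its measure by $O(\log^{3/2}N)$, with an absolute constant.

Apply this to $G$ and replace coordinates by ranks, breaking ties arbitrarily. The first $m$ points in a coordinate and the points with that coordinate at most $m/N$ form nested sets, whose sizes differ by $O(\log^{3/2}N)$. We obtain $\tau\in S_N$ with
$$|b_\tau(m,n)-NG(m/N,n/N)|\le D$$
for all $m,n\le N$, where $D=O(\log^{3/2}N)$ is a positive integer.

Mark a point $(i,j)=(i,\tau(i))$ if at most $D$ points of $\tau$ lie in $[1,i]\times[1,j]$, or if at most $D$ lie in $[i,N]\times[j,N]$. A point of the first kind has $ij\le2DN$. Grouping $i$ dyadically puts all these points in $O(\log N)$ anchored rectangles of area at most $4DN$. Each such rectangle contains at most $9D$ points. By symmetry, $O(D\log N)$ points are marked in all.

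Obtain $\pi$ by rearranging the values at the marked positions in decreasing order. This changes each overlap by $O(D\log N)$.

It remains to check the sign of the error. Let $A$ and $B$ count the points of $\tau$ in $[1,m]\times[1,n]$ and in $(m,N]\times(n,N]$. Let $A'$ and $B'$ count the marked ones. The leftmost $\min(A,D)$ points in the first rectangle are marked, so $A'\ge\min(A,D)$. Similarly $B'\ge\min(B,D)$.

The rearrangement preserves the difference of the two marked counts and makes one of them zero. Since $A-B=m+n-N$,
$$b_\pi(m,n)=A-\min(A',B')\le\max(0,\ m+n-N,\ A-D)\le NG(m/N,n/N).\qquad∎$$

**Lemma 8.** *In the sublinear regime there are permutations $\pi\in S_N$ such that:*

*(i) $Z_\pi\le\sqrt{2L}$ at every cutoff;*

*(ii) $Z_\pi\le0$ wherever $v\le L\Lambda^2$;*

*(iii) $Z_\pi\ge(1-o(1))\sqrt{2L}$ uniformly wherever $v\ge L\Lambda^6$.*

*Proof.* Use Lemma 7 with $\rho=\sqrt{2L/(N-1)}$ and $w_0=\rho\Lambda$. At $(x,y)=(m/N,n/N)$ we have $v=N^2w^2/(N-1)$, so
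$$\frac{NG-\mu}{\sqrt v}=\sqrt{2L}\,\frac{F(w)}w,\qquad\frac w{w_0}=\frac{N-1}N\sqrt{\frac v{2L\Lambda^2}}.$$
This gives (i) and (ii). For $v\ge L\Lambda^6$ we have $w/w_0\to\infty$. Rounding changes the standardized overlap there by $o(\sqrt L)$, because $\log^3N=(\Lambda+\log L)^3=o(L\Lambda^3)$. This gives (iii). ∎

*Proof of Theorem 2.* The properties of the permutations used below are preserved by both symmetries. It is therefore enough to check the score at cutoffs with $n\le m$ and $m+n\le N$. We use the bound $H(m,n,b)\ge1/\binom Nb$ for $b\le n$, which follows by requiring a split at $b$.

In the linear regime, let $\pi$ fix its first $k$ and last $k$ points and reverse the rest. At the cutoffs in question $b_\pi(m,n)=\min(n,k)$. Hence $s(\pi)\ge1/\binom Nk\ge e^{-L}$. On the other hand,
$$p^*(\pi)\le2N^2\,\frac{(N-2k)!}{N!}\le2N^2(e/N)^{2k}=e^{-(1-o(1))\Phi}.$$

In the sublinear regime, fix $0<\eta<\min(\varepsilon,1)$ and put
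$$L'=(1-\eta)L,\qquad h=\lfloor L'/\Lambda\rfloor,\qquad N'=N-2h.$$
Then $N'\sim N$, $\Lambda'=\log(N'/L')\sim\Lambda$ and $\log\binom Nh\le(1+o(1))L'$. Let $\pi$ fix its first $h$ and last $h$ points. In between, let it act as the permutation $\pi'$ of Lemma 8 for $(N',L')$. Lemma 6 and (4) give
$$-\log p^*(\pi)\ge2h\log N'+(1/8-o(1))L'\Lambda^2-\log(2N^2)=(1-\eta-o(1))\Phi.$$

It remains to show that $s(\pi)\ge e^{-L}$ eventually. If $n\le h$, the tail is at least $1/\binom Nh\ge e^{-L}$. Otherwise put $m'=m-h$ and $n'=n-h$, and use primes for quantities at this cutoff in size $N'$. Then $n'\le N'/2$ and $b_\pi(m,n)=h+b'$, where $b'=b_{\pi'}(m',n')$.

Suppose first that $v'\le L'\Lambda'^2$, so that $b'\le\mu'$ by (ii). Require that $\sigma$ split at $h$ and send its last $h$ positions to values above $n$. Since $n'\le N'/2$, this has probability at least $2^{-h}/\binom Nh$. Conditionally, $b_\sigma(m,n)-h$ is hypergeometric with parameters $N',m',n'$. Lemma 2(d) and $h=o(L)$ give
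$$H(m,n,h+b')\ge c_02^{-h}\Big/\binom Nh\ge e^{-L}.$$

Suppose now that $v'>L'\Lambda'^2$. We have $\mu\ge\mu'$, because $m\ge m'$ and $n/N\ge n'/N'$. Also $v\ge(1-o(1))v'$. By (i),
$$Z_\pi(m,n)\le\frac{h+\sqrt{2L'v'}}{\sqrt v}\le(1+o(1))\sqrt{2L'}.$$
Since $v/L\to\infty$, Lemma 2(c) bounds the tail below by $e^{-(1-\eta+o(1))L}\ge e^{-L}$. ∎

Taking $L=\log N$ gives permutations with $p^*(\pi)\le\exp(-(1/8-o(1))\log^3N)$ and $s(\pi)\ge1/N$. Their scores tend to zero by the first part of Corollary 1. So the constant $1/8$ in its second part cannot be lowered.

### 3.6 Application to Sampled Lists

The gain is not confined to permutations built by rounding. It also occurs for ordinary samples from (8).

**Proposition 1.** *For small $\rho>0$, let $G$ be given by (8) with $w_0=\rho\log(1/\rho)$. Let $\pi_N$ be the relative permutation of $N$ independent points drawn from $G$. Almost surely,*
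$$\lim_{N\to\infty}\frac{-\log s(\pi_N)}N=\ell,\qquad\liminf_{N\to\infty}\frac{-\log p^*(\pi_N)}N\ge\Big(\frac18-o(1)\Big)\ell\log^2\frac1\ell.$$
*Here $\ell=(1+o(1))\rho^2/2$, and $o(1)$ refers to $\rho\to0$.*

*Proof.* Apply the Glivenko–Cantelli theorem and pass to ranks as in Lemma 7. Almost surely, $b_{\pi_N}(m,n)/N-G(m/N,n/N)\to0$ uniformly.

Let $I$ be the mutual information of the normalized $2\times2$ table with margins $m,n$ and overlap $b$. Stirling's formula gives $-\log P(b_\sigma(m,n)=b)=NI+O(\log N)$. The function $I$ is uniformly continuous in the table, is convex in $b$, and vanishes at $b=\mu$. Since $G\ge xy$, the first limit exists and equals the largest value of $I$ among the tables of $G$.

At $(x,y)$, the four cell probabilities under independence are at least $w^2$, and their reciprocals sum to $w^{-2}$. Under $G$ they change by $\pm\rho F(w)$, a relative change of at most $1/\log(1/\rho)$. Taylor expansion gives, uniformly,
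$$I=(1+o(1))\frac{\rho^2F(w)^2}{2w^2}.$$
Thus $\ell\sim\rho^2/2$.

Now put $L=\ell N$, so that $\Lambda=\log(1/\ell)$. On cutoffs with $v\ge L\Lambda^6$, the ratio $w/w_0$ tends uniformly to infinity as $\rho\to0$. Hence $Z_{\pi_N}\ge(1-o(1))\sqrt{2L}$ there for all sufficiently large $N$. Lemma 6 gives the second claim. ∎

On these distributions, as the target p-value tends to zero, mmHG needs at least $(1/8-o(1))\log^2(1/\ell)$ times as many elements as $p^*$. This remains true if the mmHG p-value is computed exactly.

## 4 Concluding Remarks

Recalibrating mmHG can improve on the Bonferroni bound by a factor of at most $N^2$. Replacing it by another monotone test can multiply a large log score $L$ by $(1+o(1))\Phi/L$, and by no more.

The size of this factor depends on the score. It is asymptotic to $\frac18\log^2N$ when $L\to\infty$ with $L=N^{o(1)}$. By (4) it falls to $(\frac32+o(1))(\log N)^{2/3}$ at $\Lambda=2(\log N)^{1/3}$, and it rises again to order $\log N$ when $L$ is proportional to $N$.

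These results are asymptotic. We have not made $L_0$ explicit, and we make no numerical claim for lists of the sizes studied in [2]. Useful bounds at those sizes remain open, as does the exact constant multiplying $\log^2N$ at a fixed score.
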